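\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\col}{\mathrm{col}}
\newcommand{\T}{^{\mathrm T}}

\title{Constraints and Switching Together Can Destabilize Distributed Nash Equilibrium Seeking: A Connectivity-Free Gain Bound of Sharp Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected gradient play with a dynamic average consensus estimator is known to find the Nash equilibrium of a constrained aggregative game over a jointly connected and weight-balanced network, provided that its gain lies below a bound that shrinks with the connectivity. We ask whether the constraints and the switching really interact. They do. For Cournot games with affine prices, all positive gains give exponential convergence if the actions are unconstrained, and also if the graph is fixed and undirected. With interval constraints and an undirected switching network, the equilibrium can be unstable. For a class of games with a common price map, we determine up to an absolute factor the gain bound that is valid on all networks of bounded weighted degree when the consensus gain is large. It does not depend on the number of players or on the connectivity, and it is inversely proportional to the consensus gain. A local feedforward term removes the bound altogether.
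\end{abstract}

\section{Introduction}

In an aggregative game, each cost depends on the player's own action and on an average over all players. When no one broadcasts this average, distributed Nash equilibrium (DNE) seeking combines gradient play with a consensus estimator, and the two must be prevented from exciting each other. This is usually done by making the gradient play slow. One can use vanishing step sizes \cite{koshal,belgioioso}, or constant gains chosen according to the connectivity of the graph \cite{gadjov,liang}. For general games on a fixed graph, one can instead let the edge weights grow adaptively \cite{depersis}.

Liu and Huang obtained exponential convergence with constant gains over jointly connected and weight-balanced networks, first without constraints \cite{LH1} and then with convex action sets \cite{LH2}. The protocol of \cite{LH2} has a step $\delta_1$ inside a projection, an action gain $\delta_2$, a tracking gain $\alpha$ and a consensus gain $\beta$. Their theorem requires $\delta_2$ to be below a threshold computed from a Lyapunov matrix of the switched estimator. The threshold tends to zero as the network becomes poorly connected, and it depends on the future of the switching signal.

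The distinguishing feature of \cite{LH2} is that constraints and switching are present together. Its proof treats them separately, the former by nonexpansiveness and the latter by the Lyapunov matrix. This leaves a natural question: \emph{can constraints and switching together destabilize the protocol when neither can do so alone, and if so, which gains are safe?} We answer it for games with a common price map, which include Cournot games with affine prices. Let $c$ measure the slope of the price and let $d$ bound the weighted degrees. Our results are the following.

\begin{enumerate}[(1)]
\item The protocol converges exponentially on every jointly connected and weight-balanced network if
\begin{equation}\label{gain}
\delta_1\delta_2\,c\left(\frac{1}{\alpha+\delta_2}+\frac{\beta d}{2(\alpha+\delta_2)^2}\right)<1
\end{equation}
(Theorem~\ref{thm1}). The number of players, the connectivity, the dwell time and the curvature of the private costs do not enter. Remark~\ref{remLH} compares this with \cite{LH2}.

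\item All positive gains work if there are no constraints, or if the graph is fixed and undirected and the price is affine, or if a feedforward term is added to the estimator (Theorem~\ref{thm2}).

\item With constraints and switching together, a Cournot equilibrium can be unstable (Theorem~\ref{thm3}). For large $\beta d$, the best threshold for $\delta_2$ that is valid on all networks has the exact order $\alpha^2/(\delta_1c\beta d)$ (Corollary~\ref{cor}). Thus a larger consensus gain forces slower play, contrary to what time-scale separation suggests.

\item Some restriction on the game is necessary. If the price matrix has an arbitrarily small skew-symmetric part, there may be no gains that work on all networks of bounded degree (Proposition~\ref{prop2}).
\end{enumerate}

The closest methods are the passivity arguments of \cite{LCH,su}, which give degree-based gain conditions for optimization and resource allocation without set constraints; see Remark~\ref{remIFP}. To our knowledge, neither a connectivity-free bound on constant gains for constrained aggregative games over switching networks, nor an instability that needs both constraints and switching, has been obtained before.

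Section~\ref{sec2} describes the games and the networks. Section~\ref{sec3} contains the results and their proofs, and Section~\ref{sec4} lists what remains open.

\textbf{Notations}: We write $\|\cdot\|$ for the Euclidean and induced norms, $\col$ for stacking, and $\mathbf P_\Omega$ for the projection onto a closed convex set $\Omega$. Bold letters denote stacked vectors, as in $\bm x=\col(x_1,\dots,x_N)$. We put $\mathrm P=\frac1N\bm1_N\bm1_N\T\otimes I_n$ and $\mathrm P^\perp=I-\mathrm P$. The symbol $\lesssim$ hides a positive factor that may depend on the game, the network and the gains, but not on the solution or on any time instant.

\section{Preliminaries}\label{sec2}

\subsection{Game theory}

Player $i\in\{1,\dots,N\}$ chooses $x_i\in U_i\subseteq\mathbb R^n$ and has cost $\bar f_i(x_i,\sigma(\bm x))$, where $\sigma(\bm x)=\frac1N\sum_jA_jx_j$ and $A_j\in\mathbb R^{n\times n}$. Let $\mathrm U=\prod_iU_i$ and $\mathbf A=\mathrm{diag}(A_1,\dots,A_N)$. Given an estimate $s_i$ of the aggregate, player $i$ evaluates its gradient as
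\[
J_i(x_i,s_i)=\nabla_1\bar f_i(x_i,s_i)+\tfrac1NA_i\T\nabla_2\bar f_i(x_i,s_i).
\]
The pseudo-gradient $F(\bm x)$ is the stack of the vectors $J_i(x_i,\sigma(\bm x))$.

\begin{assumption}\label{a1}
Each $U_i$ is nonempty, closed and convex, and
\begin{equation}\label{J}
J_i(x_i,s_i)=\nabla h_i(x_i)+A_i\T\nabla\Psi(s_i).
\end{equation}
Here $h_i:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with Lipschitz gradient, $\mu>0$, and $\Psi:\mathbb R^n\to\mathbb R$ is convex and $C^2$ with bounded Hessian. With $D(s',s)=\Psi(s')-\Psi(s)-\nabla\Psi(s)\T(s'-s)$, there is $c>0$ such that
\begin{equation}\label{c}
\|A_i\T\nabla^2\Psi(s)(s'-s)\|^2\le2c\,D(s',s)\qquad\text{for all }i,s,s'.
\end{equation}
\end{assumption}

Letting $s'\to s$ in \eqref{c} gives $\|A_i\T(\nabla^2\Psi(s))^{1/2}\|^2\le c$, that is,
\begin{equation}\label{c2}
A_i\T\nabla^2\Psi(s)A_i\preceq cI.
\end{equation}

\begin{remark}
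A \emph{Cournot game} has $\bar f_i=g_i(x_i)+(C\sigma)\T A_ix_i$ with $C=C\T\succeq0$, the demand intercept being absorbed in $g_i$. Then \eqref{J} and \eqref{c} hold with
\[
h_i=g_i+\tfrac1{2N}x_i\T A_i\T CA_ix_i,\qquad \Psi(s)=\tfrac12s\T Cs,\qquad c=\max_i\|A_i\T CA_i\|.
\]
Nonlinear prices arise from a shared congestion cost, $\bar f_i=h_i(x_i)+N\Psi(\sigma)$. If $0\prec c_1I\preceq\nabla^2\Psi\preceq c_2I$, one may take $c=(c_2^2/c_1)\max_i\|A_i\|^2$.
\end{remark}

Let $h(\bm x)=\sum_ih_i(x_i)$. Then $F$ is the gradient of the $\mu$-strongly convex function $\Phi(\bm x)=h(\bm x)+N\Psi(\sigma(\bm x))$. Hence there is a unique Nash equilibrium $\bm x^*$, characterized by
\begin{equation}\label{NE}
F(\bm x^*)\T(\bm x-\bm x^*)\ge0\qquad\text{for all }\bm x\in\mathrm U.
\end{equation}
Put $\sigma^*=\sigma(\bm x^*)$. Replacing $\Psi$ by $D(\cdot,\sigma^*)$ and $h_i$ by $h_i-h_i(x_i^*)+\nabla\Psi(\sigma^*)\T A_i(x_i-x_i^*)$ changes neither $J_i$ nor \eqref{c}. In the convergence proofs we therefore assume
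\begin{equation}\label{norm}
\Psi\ge\Psi(\sigma^*)=0,\qquad h(\bm x^*)=0,\qquad
h(\bm x)\ge F(\bm x^*)\T(\bm x-\bm x^*)+\tfrac\mu2\|\bm x-\bm x^*\|^2 .
\end{equation}
In particular, $h\ge0$ on $\mathrm U$.

\subsection{Graph theory}

A \emph{switching network} is a piecewise constant choice among finitely many weighted digraphs on the players, with a positive dwell time. The weight $a_{ij}(t)\ge0$ is positive when $i$ hears $j$ at time $t$. The Laplacian is $\mathcal L(t)$, and $\mathbf L(t)=\mathcal L(t)\otimes I_n$. The network is \emph{undirected} if $a_{ij}(t)=a_{ji}(t)$ for all $i,j,t$.

\begin{assumption}\label{a2}
For some $T>0$, the union of the graphs over every interval of length $T$ has a directed spanning tree. Moreover, $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)\le d$ for all $i$ and $t$.
\end{assumption}

This is the network assumption of \cite{LH2}, with a name given to the degree bound. We use joint connectivity only through the following consequence of the uniform exponential consensus theorem of Moreau \cite{moreau} and of the conservation of the average.

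\begin{lemma}\label{lem1}
Under Assumption~\ref{a2}, for each $\beta>0$ there is $\lambda_0>0$ such that the solutions of $\dot{\bm u}=-\beta\mathbf L(t)\bm u$ with $\mathrm P\bm u(t_0)=0$ satisfy $\|\bm u(t)\|\lesssim e^{-\lambda_0(t-t_0)}\|\bm u(t_0)\|$ for all $t\ge t_0\ge0$.
\end{lemma}

\section{Main Result}\label{sec3}

The protocol of \cite{LH2}, with positive gains $\delta_1,\delta_2,\alpha,\beta$, is
\begin{subequations}\label{prot}
\begin{align}
\dot x_i&=\delta_2(y_i-x_i),\qquad y_i=\mathbf P_{U_i}\big(x_i-\delta_1J_i(x_i,s_i)\big),\label{protx}\\
\dot s_i&=-\alpha(s_i-A_ix_i)-\beta\sum_ja_{ij}(t)(s_i-s_j)-v_i,\label{prots}\\
\dot v_i&=\alpha\beta\sum_ja_{ij}(t)(s_i-s_j).
\end{align}
\end{subequations}
The \emph{feedforward protocol} adds the locally known term $A_i\dot x_i$ to the right side of \eqref{prots}. This restores the original form of the estimator of Kia, Cort\'es and Mart\'inez \cite{kia}.

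Both vector fields are globally Lipschitz and vanish at $(\bm x^*,\bm s^*,\bm v^*)$, where $\bm s^*=\mathrm P\mathbf A\bm x^*$ and $\bm v^*=\alpha\mathrm P^\perp\mathbf A\bm x^*$. A solution is \emph{admissible} if $\bm x(0)\in\mathrm U$ and $\mathrm P\bm v(0)=0$. These two properties persist, because $\bm x(t)$ is a weighted average of $\bm x(0)$ and past values of $\bm y$, and because the network is balanced. Put
\[
\bm X=\col(\bm x-\bm x^*,\bm s-\bm s^*,\bm v-\bm v^*),\qquad
E=h(\bm x)+\|\bm s-\bm s^*\|^2+\|\bm v-\bm v^*\|^2 .
\]
By \eqref{NE} and \eqref{norm}, $\|\bm X\|^2\lesssim E\lesssim\|\bm X\|+\|\bm X\|^2$. We say that a protocol \emph{converges exponentially} if, for some $\lambda_1>0$, all admissible solutions satisfy $E(t)\lesssim e^{-\lambda_1t}E(0)$. This includes Lyapunov stability.

\subsection{A gain condition that ignores connectivity}

Write $\delta=\delta_1\delta_2$, $\omega=\alpha+\delta_2$, $p_i=A_i\T\nabla\Psi(s_i)$ and $\bm f=\nabla h(\bm x)+\bm p$. The projection in \eqref{protx} is characterized by
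\begin{equation}\label{VI}
(\dot{\bm x}/\delta+\bm f)\T(\bm y-\bm y')\le0\qquad\text{for all }\bm y'\in\mathrm U .
\end{equation}
Fix an admissible solution and $t_0\ge0$. For protocol \eqref{prot}, define the lagged action $\bm z$ by
\[
\dot{\bm z}=\alpha(\bm x-\bm z),\qquad \bm z(t_0)=\bm x(t_0).
\]
For the feedforward protocol, put $\bm z=\bm x$. In both cases let $\bm w=\dot{\bm z}$ and $\bm e=\bm s+\bm v/\alpha-\mathbf A\bm z$. (The combination $\alpha\bm s+\bm v$ is also used in \cite{kia}.) Then $\bm z(t)\in\mathrm U$, $\|\bm x-\bm z\|\le\|\bm w\|/\alpha$, and differentiation gives
\begin{equation}\label{se}
\dot{\bm e}=-\alpha\bm e,\qquad
\dot{\bm s}=-\beta\mathbf L(t)\bm s+\mathbf A\bm w-\alpha\bm e .
\end{equation}
Since $\bm s^*+\bm v^*/\alpha=\mathbf A\bm x^*$, we have $\|\bm e(t_0)\|\lesssim\|\bm X(t_0)\|$. Below, $\mathcal R$ denotes any term with $|\mathcal R|\lesssim\|\bm e\|(\|\bm X\|+\|\bm w\|)$.

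It is enough to find a storage function that dissipates $\|\bm w\|^2$. The connectivity then affects the rate of convergence, but not the choice of gains.

\begin{proposition}\label{prop1}
Let Assumptions~\ref{a1} and \ref{a2} hold, and consider either protocol. Suppose that there is $\varepsilon_0>0$ such that, for every admissible solution and every $t_0\ge0$, some locally absolutely continuous $V:[t_0,\infty)\to[0,\infty)$ satisfies
\begin{equation}\label{stor}
V(t_0)\lesssim E(t_0),\qquad \dot V\le-\varepsilon_0\|\bm w\|^2+\mathcal R\quad\text{a.e.}
\end{equation}
Then the protocol converges exponentially.
\end{proposition}

\begin{proof}
Let $\|\cdot\|_2$ be the $L^2$ norm on a finite interval $[t_0,t_1]$, and put $Q=\sqrt{E(t_0)}$. Then $\|\bm e\|_2\lesssim Q$. By balance, $\mathrm P^\perp$ commutes with $\mathbf L(t)$, so \eqref{se} and Lemma~\ref{lem1} give $\|\mathrm P^\perp\bm s\|_2\lesssim Q+\|\bm w\|_2$. Since $\mathrm P\bm v=0$, the estimation error is
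\[
\bar{\bm s}:=\bm s-\mathrm P\mathbf A\bm x=\mathrm P^\perp\bm s+\mathrm P\bm e+\mathrm P\mathbf A(\bm z-\bm x).
\]
Hence $\|\bar{\bm s}\|_2\lesssim Q+\|\bm w\|_2$.

Next, $\|F(\bm x)-\bm f\|\lesssim\|\bar{\bm s}\|$. Taking $\bm y'=\bm x$ in \eqref{VI} gives
\[
\tfrac{d}{dt}\Phi(\bm x)+\|\dot{\bm x}\|^2/\delta\le(F(\bm x)-\bm f)\T\dot{\bm x}\lesssim\|\bar{\bm s}\|\|\dot{\bm x}\|.
\]
As $0\le\Phi(\bm x)\lesssim E$, integration yields $\|\dot{\bm x}\|_2\lesssim Q+\|\bar{\bm s}\|_2$. Strong monotonicity, \eqref{NE}, and \eqref{VI} with $\bm y'=\bm x^*$ give
\[
\mu\|\bm y-\bm x^*\|^2\le F(\bm y)\T(\bm y-\bm x^*)\le(F(\bm y)-\bm f-\dot{\bm x}/\delta)\T(\bm y-\bm x^*).
\]
Since $\bm y-\bm x=\dot{\bm x}/\delta_2$, it follows that $\|\bm x-\bm x^*\|\lesssim\|\dot{\bm x}\|+\|\bar{\bm s}\|$. We also have
\[
\bm s-\bm s^*=\bar{\bm s}+\mathrm P\mathbf A(\bm x-\bm x^*),\qquad
(\bm v-\bm v^*)/\alpha=\bm e+\mathbf A(\bm z-\bm x^*)-(\bm s-\bm s^*).
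\]
Together these estimates give $\|\bm X\|_2\lesssim Q+\|\bm w\|_2$. Integrating \eqref{stor} now yields $\|\bm w\|_2^2\lesssim Q^2+Q\|\bm w\|_2$. Thus $\|\bm w\|_2\lesssim Q$ and $\|\bm X\|_2\lesssim Q$, uniformly in $t_1$.

It remains to control $h$. By convexity, and again by \eqref{VI} with $\bm y'=\bm x^*$,
\begin{equation}\label{hdot}
\frac1{\delta_2}\frac{d}{dt}h(\bm x)+h(\bm x)\le\nabla h(\bm x)\T(\bm y-\bm x^*)
\le-(\dot{\bm x}/\delta+\bm p)\T(\bm y-\bm x^*)\lesssim\|\bm X\|^2 .
\end{equation}
Integration gives $I(t_0):=\int_{t_0}^\infty E\,dt\lesssim E(t_0)$ for every $t_0$. We finish with Datko's argument \cite{datko}. Since $\dot I=-E$, the function $I$ decays exponentially. By \eqref{hdot} and $\|\dot{\bm X}\|\lesssim\|\bm X\|$, we have $\dot E\lesssim E$. Therefore $E(t)\lesssim E(0)$ for $t\le1$, and $E(t)\lesssim I(t-1)$ for $t\ge1$.
\end{proof}

The network dissipates the sum of the values $\Psi(s_i)$. Indeed, balance gives $\sum_{i,j}a_{ij}(\Psi(s_j)-\Psi(s_i))=0$, so \eqref{se} implies
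\begin{equation}\label{diss}
\frac{d}{dt}\sum_i\Psi(s_i)=\bm p\T\bm w-\mathcal D+\mathcal R,\qquad
\mathcal D=\beta\sum_{i,j}a_{ij}(t)D(s_j,s_i)\ge0 .
\end{equation}

\begin{theorem}\label{thm1}
Under Assumptions~\ref{a1} and \ref{a2}, protocol \eqref{prot} converges exponentially for all positive gains that satisfy \eqref{gain}.
\end{theorem}

\begin{proof}
We test the projection at the lagged action. From $\dot{\bm x}=\bm w+\dot{\bm w}/\alpha$ we obtain
\[
\bm q:=\bm w+\frac{\dot{\bm w}}\omega=\frac{\alpha\dot{\bm x}+\delta_2\bm w}{\omega}=\frac{\omega}{\alpha\delta_2}(\bm y-\bm z).
\]
Since $\bm z\in\mathrm U$, inequality \eqref{VI} gives
\begin{equation}\label{test}
(\dot{\bm x}/\delta+\nabla h(\bm x)+\bm p)\T\bm q\le0 .
\end{equation}
Monotonicity of $\nabla h$ and $\bm w=\alpha(\bm x-\bm z)$ imply
\begin{equation}\label{mono}
\nabla h(\bm x)\T\bm w\ge\nabla h(\bm z)\T\bm w=\tfrac{d}{dt}h(\bm z).
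\end{equation}
The three terms of \eqref{test} therefore satisfy
\begin{align*}
\dot{\bm x}\T\bm q&\ge\|\bm w\|^2+\tfrac12\left(\tfrac1\alpha+\tfrac1\omega\right)\tfrac{d}{dt}\|\bm w\|^2,\\
\nabla h(\bm x)\T\bm q&\ge\tfrac1\omega\tfrac{d}{dt}\big(\alpha h(\bm x)+\delta_2h(\bm z)\big),\\
\bm p\T\bm q&=\bm p\T\bm w+\tfrac1\omega\tfrac{d}{dt}(\bm p\T\bm w)-\tfrac1\omega\dot{\bm p}\T\bm w .
\end{align*}
Define
\[
V=\frac{\alpha h(\bm x)+\delta_2h(\bm z)}\omega+\frac1{2\delta}\left(\frac1\alpha+\frac1\omega\right)\|\bm w\|^2+\sum_i\Psi(s_i)+\frac{\bm p\T\bm w}\omega .
\]
By \eqref{test} and \eqref{diss},
\begin{equation}\label{Vd}
\dot V\le-\|\bm w\|^2/\delta-\mathcal D+\dot{\bm p}\T\bm w/\omega+\mathcal R .
\end{equation}
Here $\dot p_i=A_i\T\nabla^2\Psi(s_i)\dot s_i$. By \eqref{c} and Young's inequality,
\[
\frac1\omega w_i\T A_i\T\nabla^2\Psi(s_i)(s_j-s_i)\le D(s_j,s_i)+\frac{c}{2\omega^2}\|w_i\|^2 .
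\]
Multiply by $\beta a_{ij}$ and sum. Together with \eqref{se} and \eqref{c2}, this gives
\[
\frac{\dot{\bm p}\T\bm w}\omega\le\mathcal D+\left(\frac c\omega+\frac{c\beta d}{2\omega^2}\right)\|\bm w\|^2+\mathcal R .
\]
Substitution in \eqref{Vd} yields the second part of \eqref{stor}, with $\varepsilon_0=1/\delta-c/\omega-c\beta d/(2\omega^2)$. This number is positive by \eqref{gain}.

Since $\bm w(t_0)=0$, we have $V(t_0)=h(\bm x)+\sum_i\Psi(s_i)\lesssim E(t_0)$. Finally, \eqref{c2} gives
\[
0\le\Psi(s_i+A_iw_i/\omega)\le\Psi(s_i)+\frac{p_i\T w_i}\omega+\frac{c}{2\omega^2}\|w_i\|^2 .
\]
As $c/\omega<1/\delta$, it follows that $V\ge0$. Proposition~\ref{prop1} applies.
\end{proof}

\begin{theorem}\label{thm2}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $\delta_1,\delta_2,\alpha,\beta>0$ be arbitrary.
\begin{enumerate}[(i)]
\item If $\mathrm U=\mathbb R^{Nn}$, then protocol \eqref{prot} converges exponentially.
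\item If the network is fixed and undirected and $\nabla^2\Psi$ is a constant matrix $C$, then protocol \eqref{prot} converges exponentially.
\item The feedforward protocol converges exponentially without further assumptions.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we verify the hypotheses of Proposition~\ref{prop1}.

(i) Now $\dot{\bm x}/\delta+\nabla h(\bm x)+\bm p=0$. Take the inner product with $\bm w$, and use $\dot{\bm x}=\bm w+\dot{\bm w}/\alpha$, \eqref{mono} and \eqref{diss}. The nonnegative function
\[
V=h(\bm z)+\frac{\|\bm w\|^2}{2\alpha\delta}+\sum_i\Psi(s_i)
\]
then satisfies $\dot V\le-\|\bm w\|^2/\delta+\mathcal R$ and $V(t_0)\lesssim E(t_0)$.

(ii) We use Fukushima's regularized gap function \cite{fukushima}, and pair $\dot{\bm f}$ with $\dot{\bm x}$ as in \cite{fox}. Let
\[
G=\max_{\bm y'\in\mathrm U}\Big\{\bm f\T(\bm x-\bm y')-\frac{\|\bm x-\bm y'\|^2}{2\delta_1}\Big\}\ge0 .
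\]
The unique maximizer is $\bm y$, and $G$ is a $C^1$ function of $(\bm x,\bm f)$. By \eqref{VI} with $\bm y'=\bm x$ and the strong convexity of $h$, for almost every $t$,
\[
\delta_2\dot G=-\dot{\bm f}\T\dot{\bm x}+\delta_2(\bm f+\dot{\bm x}/\delta)\T\dot{\bm x}\le-\mu\|\dot{\bm x}\|^2-\dot{\bm p}\T\dot{\bm x}.
\]
Differentiating \eqref{prots} gives $\mathbf A\dot{\bm x}=\dot{\bm s}+\beta\mathbf L\bm s+(\ddot{\bm s}+\beta\mathbf L\dot{\bm s})/\alpha$. The matrices $\mathbf C=I_N\otimes C$ and $\mathbf{CL}=\mathcal L\otimes C$ are symmetric positive semidefinite. Hence
\[
\dot{\bm p}\T\dot{\bm x}=\dot{\bm s}\T\mathbf{CA}\dot{\bm x}\ge\dot W,\qquad
W=\frac\beta2\bm s\T\mathbf{CL}\bm s+\frac1{2\alpha}\dot{\bm s}\T\mathbf C\dot{\bm s}\ge0 .
\]
Also, $\frac1\alpha\frac{d}{dt}\|\bm w\|^2=2\bm w\T(\dot{\bm x}-\bm w)\le\|\dot{\bm x}\|^2-\|\bm w\|^2$. Thus $V=\delta_2G+W+\frac\mu\alpha\|\bm w\|^2$ satisfies $\dot V\le-\mu\|\bm w\|^2$. For the initial bound, note that $\bm w(t_0)=0$ and $W\lesssim\|\bm X\|^2$. By \eqref{NE} and \eqref{norm},
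\[
G\le\bm f\T(\bm x-\bm y)\le(\bm f-F(\bm x^*))\T(\bm x-\bm y)+h(\bm x)\lesssim E .
\]

(iii) Here $\bm w=\dot{\bm x}$. By \eqref{VI} with $\bm y'=\bm x$ and by \eqref{diss}, the function $V=h(\bm x)+\sum_i\Psi(s_i)$ satisfies $\dot V\le-\|\bm w\|^2/\delta+\mathcal R$ and $0\le V\lesssim E$.
\end{proof}

\subsection{Constraints and switching together}

Parts (i) and (ii) of Theorem~\ref{thm2} might suggest that \eqref{gain} can be dropped, at least for Cournot games on undirected networks. The next theorem shows that it cannot.

\begin{theorem}\label{thm3}
Let $c,d>0$, and let the gains satisfy
\begin{equation}\label{bad}
\delta_1\delta_2c\,\alpha\le(\alpha+\delta_2)^2,\qquad
\delta_1\delta_2c\,\alpha\beta d>1000(\alpha+\delta_2)^3 .
\end{equation}
Then each of the following occurs in protocol \eqref{prot} for some Cournot game with $n=1$, $A_i=1$, $C=c$, $U_i=[0,1]$ and convex quadratic $g_i$, and some periodic undirected switching network, which satisfy Assumptions~\ref{a1} and \ref{a2}.
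\begin{enumerate}[(i)]
\item The equilibrium is Lyapunov unstable within the admissible solutions.
\item The Nash equilibrium satisfies strict complementarity, and there is an admissible periodic solution with nonconstant actions.
\end{enumerate}
\end{theorem}

The first inequality in \eqref{bad} holds whenever $\delta_1c\le4$. In that case, however small $\delta_2$ is, the protocol fails on some network once $\beta$ is large.

Dividing $\alpha,\beta,\delta_2$ and $\bm v$ by $\omega$ amounts to a change of the time unit. We may therefore assume $\alpha+\delta_2=1$ in the proof. Put
\[
\kappa=\delta_1c,\qquad m=\alpha\delta_2,\qquad k=\kappa m,\qquad b=\beta d .
\]
Then \eqref{bad} reads $k\le1$ and $kb>1000$.

We first study one player near its capacity, whose neighbors hold the estimate $\hat r(t)$. In deviations from equilibrium, its equations will be
\begin{equation}\label{one}
\ddot z+\dot z+mz=-k\psi(s),\qquad \dot s=\dot z+u,\qquad u=b(\hat r-s),
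\end{equation}
where $\psi(s)=\max\{s,-\nu\}$ and $\nu\ge0$. The scalar $u$ is the flow received from the neighbors. Let $\xi=(z,\dot z,s)$. Let $r:[0,1]\to[-1,1]$ be the piecewise linear function through
\[
(0,0),\quad(\tfrac16,1),\quad(\tfrac12,-1),\quad(\tfrac56,-1),\quad(1,0).
\]
For $0<\vartheta<1$, define
\[
I_+(\vartheta)=\{r>\vartheta\}=\big(\tfrac\vartheta6,\tfrac13-\tfrac\vartheta6\big),\qquad
I_-(\vartheta)=\{r<-\vartheta\}=\big(\tfrac13+\tfrac\vartheta6,1-\tfrac\vartheta6\big),
\]
\[
\Delta(\vartheta)=\int_{I_-(\vartheta)}u\,dt-\int_{I_+(\vartheta)}u\,dt .
\]
The lemma below says that, on balance, the player draws from neighbors with low estimates relative to those with high estimates. The mechanism is as follows. A high estimate makes the player cut its output. When the estimate turns low, the capacity constraint blocks the opposite reaction, and the lagged action keeps falling.

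\begin{lemma}\label{lem2}
There are $\varepsilon,\Delta_0,B>0$ and $T_0\ge1$ with the following property. If $0\le\nu\le\varepsilon$, $\|\xi(0)\|\le\varepsilon$, and $\hat r$ is measurable with $|\hat r-r|\le\varepsilon$ on $[0,1]$, then
\begin{enumerate}[(a)]
\item $\|\xi\|\le B$ and $|u|\le B$ on $[0,1]$, and $s(1/6)>0>s(1/2)$;
\item $\Delta(\vartheta)\ge\Delta_0$ for all $\vartheta\in(0,1)$;
\item if $\hat r=0$ for $t>1$, then $\|\xi(t)\|\le\varepsilon$ for all $t\ge T_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $\nu=0$, $\xi(0)=0$ and $\hat r=r$. Let $g$ solve $\ddot g+\dot g+mg=0$ with $g(0)=0$ and $\dot g(0)=1$. Then $\dot z=-k\,\dot g*\psi(s)$, where $*$ is convolution over $[0,t]$. Since $\dot g^2+mg^2$ is nonincreasing, $|\dot g|\le1$. Moreover, $\dot g+\alpha g=e^{-\delta_2t}$, so $g\ge0$ and $-\ddot g=\dot g+mg\le\dot g+\alpha g\le1$. Thus $\dot g(t)\ge1-t$.

Put $\varphi=\dot g*\psi(r)$. The graph of $\psi(r)$ is a symmetric triangle over $[0,\frac13]$ with area $\frac16$. Hence $|\varphi|\le\frac16$ and
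\[
\varphi(t)\le\int_0^t\psi(r)\quad(t\le\tfrac13),\qquad
\varphi(t)\ge\tfrac16\big(\tfrac76-t\big)\quad(t\ge\tfrac13).
\]
The first bound has mean $\frac1{12}$ on $I_+$, by symmetry about $\frac16$. The second has mean $\frac1{12}$ on $I_-$, whose midpoint is $\frac23$. Since $|I_-|-|I_+|=\frac13$,
\begin{equation}\label{pump}
\int_{I_-}\varphi-\int_{I_+}\varphi\ge\frac1{36}.
\end{equation}
Let $\eta=s-r$ and $\bar\eta=\max_{[0,1]}|\eta|$. As $k\le1$, we have $|\dot z+k\varphi|\le\bar\eta t$ and $|\dot z|\le\frac16+\bar\eta$. From $\dot\eta=-b\eta+\dot z-\dot r$, $\eta(0)=0$ and $|\dot r|\le6$, we get $b\bar\eta\le\frac{37}6+\bar\eta$. Thus $\bar\eta\le37/(6(b-1))$.

Now $u=\dot r+\dot\eta-\dot z$, and $r$ takes equal values at the two ends of each of $I_\pm$. By \eqref{pump},
\[
\Delta(\vartheta)\ge\frac k{36}-4\bar\eta-\frac{\bar\eta}2\ge\frac1{36}\Big(k-\frac{999}{b-1}\Big)=:2\Delta_0>0 .
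\]
Also $s(1/6)>\frac12$ and $s(1/2)<-\frac12$.

In the general case, Gronwall's inequality shows that $\xi$ differs from the solution just studied by $O(\varepsilon)$, uniformly on $[0,1]$. The number $\Delta(\vartheta)$ is a signed sum of four values of $s-z$. Hence (a) and (b) hold for a small $\varepsilon$ and a suitable $B$.

For (c), let $W=\frac12(\dot z^2+mz^2+s^2)+\frac{\varepsilon_1}2\big((z+\dot z)^2+mz^2\big)$. When $\hat r=0$,
\[
\dot W=-\dot z^2+\dot z\,(s-k\psi(s))-bs^2-\varepsilon_1\big(mz^2+k\psi(s)(z+\dot z)\big).
\]
We have $|\psi(s)|\le|s|$, $|s-k\psi(s)|\le|s|$ and $b>1$. For small $\varepsilon_1>0$, $\dot W$ is therefore at most a negative multiple of $W$, uniformly in $\nu$. Since $\|\xi(1)\|\le B$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
\emph{Step 1: the players.} With the constants of Lemma~\ref{lem2}, choose integers $K\ge1/\varepsilon$ and $M\ge\max\{2,\kappa,8BK\}$, and put $T=\max\{T_0,K+1\}$. Set
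\[
(\nu,\lambda)=\Big(0,\,1+\frac{\Delta_0}{2MK}\Big)\ \text{ for part (i)},\qquad
(\nu,\lambda)=(\varepsilon,1)\ \text{ for part (ii)}.
\]
There are $N=2+(2K+1)M$ players. Players 1 and 2 are active. The others produce nothing and only relay estimates. They form groups $j=-K,\dots,K$ of $M$ players each. To \emph{link} a player or a group to a group means to insert all undirected edges between them, each with weight $d/M$.

We first construct a solution of a reduced system, and embed it in \eqref{prot} in Step 5. In the reduced system, player 1 has state $\xi$ obeying \eqref{one}, player 2 has state $-\xi$, and the relays run plain consensus with gain $\beta$. All members of group $j$ have the estimate $\theta_j$, with $\theta_j(0)=j/K$. Every graph below is invariant under exchanging players 1 and 2 together with groups $j$ and $-j$. Hence $\theta_{-j}=-\theta_j$ and $\theta_0=0$ at all times.

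\emph{Step 2: the interval $[0,1)$.} Let $j(t)$ be the integer nearest to $Kr(t)$, taken right-continuous. Link player 1 to group $j(t)$ and player 2 to group $-j(t)$. Then $\hat r=\theta_{j(t)}$, and for $j\ge1$,
\begin{equation}\label{theta}
\dot\theta_j=\begin{cases}-u/M,&j(t)=j,\\ u/M,&j(t)=-j,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Let $\|\xi(0)\|\le\varepsilon$. As long as $|\theta_j-j/K|\le\varepsilon/2$ for all $j$, we have $|\hat r-r|\le\varepsilon$. Lemma~\ref{lem2}(a) and \eqref{theta} then give
\begin{equation}\label{drift}
\sum_{j\ge1}|\theta_j(t)-j/K|\le B/M\le\varepsilon/8 .
\end{equation}
By continuity, these bounds hold on all of $[0,1]$.

For $l=1,\dots,K$, define the surplus $S_l=\sum_{j=l}^K(\theta_j(1)-\lambda j/K)$. Up to endpoints, the sets $\{j(t)\ge l\}$ and $\{j(t)\le-l\}$ are $I_+$ and $I_-$ at the level $(l-\frac12)/K$. Summing \eqref{theta} therefore gives
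\[
S_l=\frac1M\Delta\Big(\frac{l-1/2}K\Big)-(\lambda-1)\sum_{j=l}^K\frac jK .
\]
By Lemma~\ref{lem2}(b) and \eqref{drift},
\begin{equation}\label{surplus}
0<\frac{\Delta_0}{2M}\le S_l\le\frac BM .
\end{equation}

\emph{Step 3: the interval $[1,T)$.} Link both active players to group 0 throughout, so that $\hat r=0$. Meanwhile, we remove the surpluses by pairwise averaging, as in the classical theory of majorization \cite{HLP}. At time 1, link groups $1$ and $-1$. At each time $l=2,\dots,K$, link groups $l$ and $l-1$, and also groups $-l$ and $-(l-1)$. For each $l\ge1$, cut these links as soon as $\theta_l$ has fallen by $S_l$.

These steps are well defined. During this interval, each $\theta_j$ with $j\ge1$ loses at most $S_j$ and gains at most $S_{j+1}$, where $S_{K+1}=0$. By \eqref{drift} and \eqref{surplus}, it stays within $2B/M$ of $j/K$. Two linked groups thus differ by at least $1/K-4B/M\ge1/(2K)$, so $\theta_l$ falls at a rate of at least $b/(2K)$. Each transfer takes a positive time of at most $2KB/(bM)<1$. At the end,
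\[
\theta_j(T)=\theta_j(1)-S_j+S_{j+1}=\lambda j/K=\lambda\theta_j(0).
\]

\emph{Step 4: closing the cycle.} The map $\xi(0)\mapsto\xi(T)/\lambda$ does not depend on the transfers of Step 3. It is continuous, and by Lemma~\ref{lem2}(c) it maps the closed ball of radius $\varepsilon$ into itself. Brouwer's theorem gives a fixed point. Fix this $\xi(0)$, fix the corresponding transfer times, and repeat the resulting schedule with period $T$.

The schedule is now a function of time alone. It has finitely many intervals of positive length per period, and all weighted degrees are at most $d$. Both active players visit every group in each period. Hence Assumption~\ref{a2} holds. For $\nu=0$ the reduced system is positively homogeneous, and for $\nu>0$ we have $\lambda=1$. In both cases the solution extends to all $t\in\mathbb R$ with
\begin{equation}\label{floq}
(\xi,\theta)(t+T)=\lambda\,(\xi,\theta)(t).
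\end{equation}

\emph{Step 5: the game.} Let $\gamma>0$ be a small scale with $\chi:=\gamma\kappa\nu\le\frac12$. Take $\Psi(s)=cs^2/2$ and
\[
h_i(x_i)=\frac{(x_i-o_i)^2}{2\delta_1}-\frac cNx_i,\qquad o_1=1-\chi,\quad o_2=\chi,\quad o_i=-1\ \ (i\ge3).
\]
This is a Cournot game, and $g_i=h_i-cx_i^2/(2N)$ is convex because $N\ge\kappa$. We have
\[
y_i=\mathbf P_{[0,1]}\big(o_i-\kappa(s_i-1/N)\big),\qquad \bm x^*=\col(1-\chi,\chi,0,\dots,0),\qquad\sigma^*=1/N .
\]
In the coordinates $\bm z=\bm s+\bm v/\alpha$, protocol \eqref{prot} reads
\begin{equation}\label{xzs}
\dot{\bm x}=\delta_2(\bm y-\bm x),\qquad\dot{\bm z}=\alpha(\bm x-\bm z),\qquad\dot{\bm s}=\dot{\bm z}-\beta\mathbf L(t)\bm s .
\end{equation}
Set
\[
s_1=\tfrac1N+\gamma s,\qquad s_2=\tfrac1N-\gamma s,\qquad z_1=x_1^*+\gamma z,\qquad z_2=x_2^*-\gamma z .
\]
For $i$ in group $j$, set $s_i=\frac1N+\gamma\theta_j$ and $z_i=0$. For all $i$, set $x_i=z_i+\dot z_i/\alpha$. As long as
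\begin{equation}\label{box}
\kappa\max_i|s_i-1/N|\le\tfrac12,
\end{equation}
we have $y_1-x_1^*=-\gamma\kappa\psi(s)=-(y_2-x_2^*)$ and $y_i=0$ for $i\ge3$. Substitution shows that \eqref{xzs} is then exactly the reduced system.

By \eqref{floq}, condition \eqref{box} holds on $(-\infty,0]$ for all small $\gamma$. The solution is bounded there, so $\bm x(0)=\int_{-\infty}^0\delta_2e^{\delta_2t}\bm y(t)\,dt\in\mathrm U$. Also $\sum_iz_i=1=\sum_is_i$, so $\sum_iv_i=0$. The solution is therefore admissible.

In part (i), $\chi=0$, so neither the game nor the network depends on $\gamma$. As $\gamma\to0$, the initial state tends to the equilibrium. Since $\lambda>1$, each of these solutions eventually reaches equality in \eqref{box}. This proves instability.

In part (ii), fix a small $\gamma$. Then \eqref{box} holds for all $t$, and the solution is periodic. By Lemma~\ref{lem2}(a), $y_1$ is nonconstant, and hence so is $x_1$. Finally, $x_1^*$ and $x_2^*$ are interior points, while $J_i(0,\sigma^*)=1/\delta_1>0$ for $i\ge3$. Thus strict complementarity holds.
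\end{proof}

\subsection{The optimal threshold and its scope}

Fix $\delta_1,\alpha,\beta,c,d$. Let $\delta_2^\star$ be the supremum of all $\bar\delta$ such that protocol \eqref{prot} converges exponentially for every $\delta_2\in(0,\bar\delta)$, and for every game and network, of any size, that satisfy Assumptions~\ref{a1} and \ref{a2} with these $c$ and $d$.

\begin{corollary}\label{cor}
If $\delta_1c\,(1+\beta d/(8\alpha))\le1$, then $\delta_2^\star=\infty$. If $\min\{1,\delta_1c\}\,\beta d\ge8000\alpha$, then
\[
\frac{\alpha^2}{\delta_1c\,\beta d}\le\delta_2^\star\le\frac{2000\,\alpha^2}{\delta_1c\,\beta d}.
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm1}, because $\delta_2/\omega<1$ and $\delta_2/\omega^2\le1/(4\alpha)$. For the second, if $\delta_2\le\alpha^2/(\delta_1c\beta d)$, then the left side of \eqref{gain} is at most $\alpha/(\beta d)+\frac12<1$. If $\delta_2=2000\alpha^2/(\delta_1c\beta d)$, then $\delta_2\le\alpha/4$ and $\delta_1\delta_2c\alpha\le\alpha^2/4$. Since $2000>1000(5/4)^3$, condition \eqref{bad} holds and Theorem~\ref{thm3} applies.
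\end{proof}

The class of games in \cite{LH2} is larger than ours. No connectivity-free choice of gains exists for that class.

\begin{proposition}\label{prop2}
Let $\varepsilon>0$, $n=2$, $A_i=I$, $U_i=\mathbb R^2$, and
\[
\bar f_i=\tfrac12\|x_i\|^2+x_i\T C\sigma,\qquad C=\begin{bmatrix}1&-\varepsilon\\ \varepsilon&1\end{bmatrix}.
\]
The pseudo-gradient is $1$-strongly monotone. Nevertheless, for any positive gains and any $d>0$, protocol \eqref{prot} has unbounded admissible solutions on the directed ring $a_{j,j+1}=d$ (indices modulo $N$) for all large $N$.
\end{proposition}

\begin{proof}
Identify $\mathbb R^2$ with $\mathbb C$, so that $C$ is multiplication by $\gamma=1+\mathrm i\varepsilon$. Then $J_j=(1+\bar\gamma/N)x_j+\gamma s_j$, and strong monotonicity follows from $\operatorname{Re}\gamma=1$. The protocol has the form \eqref{xzs}. The subspace on which $(x_j,z_j,s_j)$ is proportional to $e^{2\pi\mathrm ij/N}$ is invariant and consists of admissible states. On it, the characteristic equation is
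\[
\big(\zeta+\delta(1+\bar\gamma/N)\big)(\zeta+\alpha)\big(\zeta+\beta d(1-e^{2\pi\mathrm i/N})\big)+\delta\alpha\gamma\zeta=0 .
\]
At $1/N=0$, the root $\zeta=0$ is simple. The implicit function theorem gives a root
\[
\zeta=\frac{2\pi\mathrm i\beta d}{N(2+\mathrm i\varepsilon)}+O(N^{-2}),\qquad
\operatorname{Re}\zeta=\frac{2\pi\beta d\,\varepsilon}{N(4+\varepsilon^2)}+O(N^{-2}).
\]
Its real part is positive for large $N$.
\end{proof}

\begin{remark}\label{remLH}
In the notation of \cite[Thm.~1]{LH2}, that theorem requires $\delta_1<2\mu/\theta^2$ and a threshold for $\delta_2$ that is at most $\delta_1\mu/(2pl)^2$. Here $\theta$ is the Lipschitz constant of $F$, $l\ge\|\mathbf A\|$, and $p$ bounds the Lyapunov matrix of the estimator. On a fixed undirected graph with algebraic connectivity $\lambda_2$, the estimator has the eigenvalue $-\beta\lambda_2$, so $p\ge1/(2\beta\lambda_2)$. On a ring, the threshold is thus $O(N^{-4})$. If the network is silent for a time $\tau$, then $p\ge\tau$ and the threshold is $O(\tau^{-2})$. Condition \eqref{gain} is unchanged in both situations and allows every $\delta_1>0$. Theorem~\ref{thm3} does not contradict \cite{LH2}, where the gains are chosen after the network.
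\end{remark}

\begin{remark}\label{remIFP}
For unconstrained consensus optimization, Li, Chesi and Hong \cite{LCH} bound the coupling gain by the degrees and by passivity indices that depend on the cost curvatures. They observe that a large coupling gain can destroy convergence, and they remove the bound by derivative feedback. Su, Li, Gupta and Chesi \cite{su} treat resource allocation without set constraints in a similar way. We owe to this line of work the idea of paying for a local shortage of passivity with the dissipation of the network. Our cross term $\bm p\T\bm w/\omega$ plays the role of a Popov multiplier. The situation here differs in three respects. The shortage is absent without constraints and is created by the projection. Convergence is exponential under joint connectivity, where \cite{LCH} proves asymptotic convergence. Finally, the order of the gain bound is proved to be necessary.
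\end{remark}

\section{Conclusion}\label{sec4}

For Cournot games, the protocol of \cite{LH2} tolerates all gains when the actions are unconstrained, and also when the graph is fixed and undirected. Constraints and switching together impose a real bound, of order $\alpha^2/(\delta_1c\beta d)$ for large $\beta d$, regardless of how poorly the network is connected. The bound comes from the lag in the estimator and disappears with local feedforward.

We have not determined the best constant in Corollary~\ref{cor}, nor the smallest number of players needed for instability; our construction uses many relays. We also do not know whether constraints can destabilize a Cournot equilibrium on a fixed, directed and weight-balanced graph.

\begin{thebibliography}{99}
\bibitem{koshal} J. Koshal, A. Nedi\'c, and U. V. Shanbhag, ``Distributed algorithms for aggregative games on graphs,'' \emph{Oper. Res.}, vol. 64, 2016.
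\bibitem{belgioioso} G. Belgioioso, A. Nedi\'c, and S. Grammatico, ``Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks,'' \emph{IEEE Trans. Autom. Control}, vol. 66, pp. 2061--2075, 2021.
\bibitem{gadjov} D. Gadjov and L. Pavel, ``Single-timescale distributed GNE seeking for aggregative games over networks via forward--backward operator splitting,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{liang} S. Liang, P. Yi, Y. Hong, and K. Peng, ``Exponentially convergent distributed Nash equilibrium seeking for constrained aggregative games,'' \emph{Auton. Intell. Syst.}, vol. 2, 2022.
\bibitem{depersis} C. De Persis and S. Grammatico, ``Distributed averaging integral Nash equilibrium seeking on networks,'' \emph{Automatica}, vol. 110, 2019.
\bibitem{LH1} Z. Liu and J. Huang, ``Distributed Nash equilibrium seeking in aggregative games over jointly connected and weight-balanced networks,'' \emph{IEEE Trans. Autom. Control}, vol. 70, pp. 3486--3493, 2025.
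\bibitem{LH2} Z. Liu and J. Huang, ``Distributed Nash equilibrium seeking for constrained aggregative games over jointly connected and weight-balanced switching networks,'' arXiv:2502.17867, 2025.
\bibitem{LCH} M. Li, G. Chesi, and Y. Hong, ``Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021; arXiv:1905.03468.
\bibitem{su} L. Su, M. Li, V. Gupta, and G. Chesi, ``Distributed resource allocation over time-varying balanced digraphs with discrete-time communication,'' arXiv:1907.13003, 2019.
\bibitem{moreau} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.
\bibitem{kia} S. S. Kia, J. Cort\'es, and S. Mart\'inez, ``Dynamic average consensus under limited control authority and privacy requirements,'' \emph{Int. J. Robust Nonlinear Control}, vol. 25, 2015; arXiv:1401.6463.
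\bibitem{datko} R. Datko, ``Uniform asymptotic stability of evolutionary processes in a Banach space,'' \emph{SIAM J. Math. Anal.}, vol. 3, 1972.
\bibitem{fukushima} M. Fukushima, ``Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems,'' \emph{Math. Program.}, vol. 53, 1992.
\bibitem{fox} M. J. Fox and J. S. Shamma, ``Population games, stable games, and passivity,'' \emph{Games}, vol. 4, 2013.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.
\end{thebibliography}

\end{document}
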